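# Air pockets in rotating electric machines: an Earnshaw theorem for linear iron, and spurious optima under saturation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the unconstrained maximization of the average torque of a two-dimensional rotating machine with respect to the shape of an air pocket, that is, a simply connected air region surrounded by iron. If the iron is linear, no pocket which is smooth, or whose corners are all wider than a right angle, is a critical shape with an $H^{1/2}$-coercive Hessian. Such a critical pocket is a saddle point of infinite index, unless an explicit holomorphic function vanishes identically. This holds in the time-periodic eddy current model, for any stator, magnets and currents. We then consider a model machine without magnets or stator iron, and a class of saturation laws containing that of Cesarano, Dapogny and Gangl. If the current pattern turns with the rotor and creates a field in it, every smooth critical pocket is a saddle point. If arbitrary currents are allowed, every smooth pocket whose closure is disjoint from one of its rotated copies lies arbitrarily close to a strict local maximizer of the torque, at which the torque may even be negative.

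## 1. Introduction

The torque of an electric motor depends strongly on the air pockets which steer the magnetic flux through its rotor, and shape gradient methods are a natural tool to design them [8]. Cesarano, Dapogny and Gangl [5] extended these methods to a model with rotation, saturation and eddy currents. They proved its well-posedness, calculated the shape derivative (formally, when the iron is non linear), and optimized the torque without volume or perimeter constraint. In their experiment, the algorithm stops before the gradient vanishes.

The next step in such a theory would be to show that the algorithm converges to a non degenerate local optimum, and that this optimum is a good design. This article gives an obstruction to each statement.

- **Linear iron** (Theorem 2.1). No pocket is strictly stable if it is smooth or has only corners wider than a right angle. For a smooth pocket, a weighted mean of the symbol of the shape Hessian is a fixed multiple of the same mean of the shape gradient. At a critical shape the symbol must therefore change sign or vanish, much as in Earnshaw's theorem of electrostatics.
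- **Saturation with one field configuration** (Theorem 2.2). In a model machine whose current pattern turns with the rotor, the obstruction persists for smooth pockets.
- **Saturation with a varying field** (Theorem 2.3). In the same machine, suitable currents create a strict local optimum near any smooth pocket that is separated from a rotated copy of itself. This optimum can be worse than a solid rotor.

The last two results hold under assumptions (H1) and (H2) on the material law, both satisfied by the law of [5]. None of the results covers pockets touching the magnets, such as those in the experiment of [5].

It has been known since Lurie [13] and Murat [15] that two-phase problems may lack global optima because of microstructures. This does not exclude optima for small smooth deformations, which are those sought by Hadamard's method. The second-order theory of the latter is presented in [7], and Cavallina [4] found both stable and saddle configurations for a constrained two-phase problem in a ball. The closest result we know is due to Afraites, Dambrine and Kateb [1]: the Hessian of the Kohn–Vogelius functional is compact at a shape which fits the data exactly. In the plane, our argument rules out coercivity at every smooth simply connected critical inclusion, see Remark 4.1.

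Several of our tools are borrowed. Testing an interface with fast oscillations is classical in the mechanics of phase boundaries [9, 10]. Lemma 3.2 is a conformal form of Rellich's identity, and Section 5 uses ideas of Lax [12] and Angenent [2].

Section 2 presents the setting and the results. Section 3 calculates the second variation of the magnetic energy. Section 4 proves the two instability theorems, and Section 5 constructs the stable pockets. Section 6 lists some open questions. Two appendices collect classical facts and check the assumptions on the material law.

## 2. Setting and main results

### 2.1. The machine and its torque

We use the model of [5], in units where the reluctivity of air and the length of the machine equal $1$. The cross-section $D$ is a disk centered at $0$. The rotor $D_{\rm rot}$ turns rigidly with period $T$. It contains iron $\Omega$, air, and magnets, which are the only conductors. The potential $u\in L^2(0,T;H^1_0(D))$ is the time-periodic solution to
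$$\sigma\frac{{\rm d}u}{{\rm d}t}-\operatorname{div}\big(\nu_{\Omega(t)}(x,|\nabla u|)\nabla u\big)=f.\tag{2.1}$$
Here ${\rm d}/{\rm d}t$ is the derivative along the motion, and $f$ is supported in the stator and the magnets. By [5, Th. 4.1], this solution exists, is unique, and is a Lipschitz function of $f\in L^2(0,T;H^{-1}(D))$.

We minimize the opposite of the average torque. In polar coordinates $(r,\phi)$, the formula of [5] reads
$$J=-{\rm Tor}(u)=\frac1{T(r_s-r_r)}\int_0^T\!\!\int_\Sigma\partial_ru\,\partial_\phi u\,{\rm d}x\,{\rm d}t,\tag{2.2}$$
where $\Sigma=\{r_r<r<r_s\}$ lies in the air gap. Functions on the rotor are always written in the rotating frame.

The reluctivity $\hat\nu(b)\in(0,1)$ of the iron is a smooth function of $b^2=|\nabla u|^2$. We assume that $\nu_d:=(b\hat\nu)'$ lies between two positive constants, and we set
$$m(b)=b\,(1-\hat\nu(b)),\qquad M(b)=\int_0^bm,\qquad a=\sqrt{\hat\nu\,\nu_d}.$$

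### 2.2. Pockets and their stability

A *pocket* is a Jordan domain $\omega$ filled with air, which has a smooth neighborhood $O\Subset D_{\rm rot}$, away from the magnets, such that $O\setminus\overline\omega$ is filled with iron. An *island* is defined by exchanging the two materials. We denote by $n$ the outer normal to $\Gamma=\partial\omega$, by $\kappa$ the curvature and by $\partial_\tau$ the tangential derivative, and we let $|D|=(-\partial_\tau^2)^{1/2}$.

When $\Gamma$ is smooth, that is $C^\infty$, let $X=C^{2,1/2}(\Gamma)$ and $Y=C^{1,1/2}(\Gamma)$. For $\delta$ in a small ball $B\subset X$ centered at $0$, let $\omega_\delta$ be the domain bounded by $\{x+\delta(x)n(x)\}$. We write $\Omega_\delta$ and $J(\delta)$ for the corresponding iron phase and objective. When $\Gamma$ is only piecewise smooth, we take $\delta$ supported in an arbitrary closed arc without corners.

**Definition 2.1.** The pocket is *critical* if $J'(0)=0$. A critical pocket is:

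- *strictly stable* if $J''(0)(\delta,\delta)\ge c\|\delta\|_{H^{1/2}}^2$ for some $c>0$;
- a *saddle point of infinite index* if $J''(0)$ is negative definite on an infinite-dimensional space of smooth variations, and positive definite on another one.

The norm $H^{1/2}$ is the natural one, since the Hessian has order one.

### 2.3. Statement of the results

**Theorem 2.1.** *Let $\hat\nu$ be constant. Let $\omega$ be a critical pocket or island whose boundary is smooth, or piecewise smooth with all interior angles in $(\pi/2,\pi)\cup(\pi,2\pi)$. Let $p$ be the adjoint state, and define the holomorphic function*
$$Q=4\int_0^T\partial_zu\,\partial_zp\,{\rm d}t\quad\text{in }\omega,\qquad z=x_1+ix_2 .$$
*Then $\omega$ is not strictly stable. Unless $Q\equiv0$, it is a saddle point of infinite index.*

The other two results concern the following *model machine*. The rotor is a disk, there are no magnets, and the reluctivity equals $1$ outside the rotor. The currents are supported in an annulus $D_{\rm coil}\Subset D$ surrounding $\Sigma$. The iron is $\Omega=D_{\rm rot}\setminus\overline\omega$, where $\omega$ is a finite union of smooth pockets with disjoint closures. We denote by $F(t)\in C_c^\infty(D_{\rm coil})$ the current seen from the rotor, and by $R_\beta$ the rotation with angle $\beta$.

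We use two assumptions on the material law.

**(H1)** For all $b\geq0$, it holds $2(1+a)(a+\nu_d)+m\,a'>0$.

**(H2)** There are positive numbers $b_j,\ell_j,\varepsilon_j$, with $\varepsilon_j\to0$, such that
$$w_j(y):=\frac{M(|b_je_1+\ell_jy|)-M(b_j)}{\varepsilon_j\ell_j^2}$$
converges in $C^\infty(\{|y|\le1/2\})$ to a function $w$ with $\Delta w(0)\ne0$.

Assumption (H1) holds whenever $b\hat\nu(b)$ is convex, since then $a'\ge0$. Assumption (H2) says that saturated iron is a weak perturbation of air. Both hold for the law of [5], see Appendix B.

**Theorem 2.2.** *Consider the model machine and assume* (H1). *Let $F$ be independent of time, and suppose that the solution $u_F\in H_0^1(D)$ to $-\Delta u_F=F$ is not constant in $D_{\rm rot}$. Then every critical component of $\omega$ is a saddle point of infinite index.*

**Theorem 2.3.** *Consider the model machine and assume* (H2). *Suppose that $\overline\omega\cap R_\beta\overline\omega=\emptyset$ for some $\beta\in(0,2\pi)$, and let $\eta>0$. There exist a current $F(t)$, piecewise smooth in time, and $\delta^*\in C^\infty(\Gamma)$ with $\|\delta^*\|_X<\eta$, such that $\omega_{\delta^*}$ is strictly stable and, for some $c>0$,*
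$$J(\delta)\ge J(\delta^*)+c\|\delta-\delta^*\|^2_{H^{1/2}}\quad\text{for all $\delta$ near $\delta^*$ in $X$}.\tag{2.3}$$
*Moreover, the sign of the torque $-J(\delta^*)$ can be prescribed.*

The solid rotor has zero torque, by (4.3) below. Hence a strict local maximizer of the torque can be worse than the design with no pocket.

## 3. The second variation of the magnetic energy

### 3.1. Technical preliminaries

We say that a quadratic form $q$ has the smooth *symbol* $S$ if, for every $\eta>0$,
$$\Big|q(\delta)-\int_\Gamma S\,\delta\,|D|\delta\,{\rm d}s\Big|\le\eta\|\delta\|_{H^{1/2}}^2+C_\eta\|\delta\|_{L^2}^2.\tag{3.1}$$

**Lemma 3.1.** *If $S$ takes both signs, then $q$ is positive definite on an infinite-dimensional space of smooth functions, and negative definite on another one. If $S\equiv0$, then $q$ is not coercive in $H^{1/2}$. If $S>0$, then $q+C\|\cdot\|_{L^2}^2$ is coercive for large $C$.*

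*Proof.* The commutator of $|D|$ with a smooth function is bounded on $L^2$. We apply this to $\sqrt{\pm S}$, for functions $\delta$ supported in a compact set where $\pm S>0$, and obtain
$$\pm q(\delta)\ge c\|\delta\|_{H^{1/2}}^2-C\|\delta\|^2_{L^2}.$$
The right-hand side is positive definite once finitely many Fourier coefficients of $\delta$ are required to vanish. This proves the first and third claims. If $S\equiv0$, coercivity and (3.1) would give $\|\delta\|_{H^{1/2}}\le C\|\delta\|_{L^2}$, which is false. ∎

Let $\Phi$ be a conformal map from the unit disk onto a pocket $\omega$, and let $\varrho=|\Phi'|\circ\Phi^{-1}$ on $\Gamma$. We view $n$ as a complex number.

**Lemma 3.2.** *Let $Q$ be holomorphic in $\omega$ and continuous up to $\Gamma$, except at the corners. At distance $r$ from a corner with angle $\vartheta$, suppose that $|Q|\le Cr^{\lambda-2}$ with $\lambda\vartheta>\pi$. Then*
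$$\int_\Gamma\operatorname{Re}(Qn^2)\,\varrho\,{\rm d}s=0,$$
*and $\operatorname{Re}(Qn^2)$ takes both signs unless $Q\equiv0$.*

*Proof.* Let $G(\zeta)=\zeta^2\Phi'(\zeta)^2Q(\Phi(\zeta))$. By (A3), $|G|\le C|\zeta-\zeta_0|^{\lambda\vartheta/\pi-2}$ near the preimage $\zeta_0$ of a corner. The exponent exceeds $-1$, so $G$ belongs to the Hardy space $\mathcal H^1$ and is the Poisson integral of its boundary values.

On the circle, $n=\zeta\Phi'/|\Phi'|$, hence $\operatorname{Re}G=|\Phi'|^2\operatorname{Re}(Qn^2)$. The identity follows from $G(0)=0$. If $\operatorname{Re}G$ has only one sign on the circle, it therefore vanishes there, and then $G\equiv0$. ∎

### 3.2. The symbol of the energy

Let $O$ be a smooth bounded domain, divided by finitely many disjoint smooth closed curves into an iron phase $\Omega$ and an air phase. Let $\omega\Subset O$ be a union of pockets. In this subsection, $\hat\nu$ may also be any positive constant. For $F\in C_c^\infty(O)$ vanishing near $\overline\omega$, let
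$$E(\delta,F)=\min_{v\in H_0^1(O)}\ \int_O\Big(\frac12|\nabla v|^2-Fv\Big){\rm d}x-\int_{\Omega_\delta}M(|\nabla v|)\,{\rm d}x .$$

Let $u$ be the minimizer. On $\partial\omega_\delta$, we denote by $u_\tau,u_n$ its derivatives from inside the pocket, and by $u_n^+$ its normal derivative from outside. The quantities $b$, $\nu=\hat\nu(b)$, $m$, $M$ and $a$ are evaluated outside. So is the linearized reluctivity
$$A=\hat\nu\,{\rm I}+\frac{\hat\nu'}b\,\nabla u\otimes\nabla u,$$
whose eigenvalues are $\hat\nu$ and $\nu_d$. The transmission condition $u_n=\nu u_n^+$ determines $u_n^+$ as a smooth function of $(u_\tau,u_n)$. We set
$$j_1=u_n^+-u_n=(1-\nu)u_n^+,\qquad j_2=(1-\nu)u_\tau,$$
so that $j_1^2+j_2^2=m^2$, and
$$\mathsf g=M-\frac12j_1^2,\qquad \mathsf s=\frac{a\,j_1^2-j_2^2}{1+a}.\tag{3.2}$$
Since ${\rm d}M=j_2\,{\rm d}u_\tau+j_1\,{\rm d}u_n^+$, we have
$${\rm d}\mathsf g=j_2\,{\rm d}u_\tau+j_1\,{\rm d}u_n.\tag{3.3}$$

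**Proposition 3.1.** *The derivative of $E(\cdot,F)$ at $\delta$ in a direction $\hat\delta$ is $\int_\Gamma\mathcal G(\delta)\hat\delta\,{\rm d}s$, where*
$$\mathcal G(\delta)=(1+\kappa\delta)\,\mathsf g(x+\delta n).$$
*The gradient $\mathcal G:B\to Y$ is smooth, jointly in $\delta$ and $F$. The operator $\mathcal G'(0)$ is a classical pseudodifferential operator of order one with principal symbol $\mathsf s\,|\xi|$. In particular, the Hessian of $E$ at $0$ has symbol $\mathsf s$.*

*Proof.* We proceed in three steps.

*Step 1: We prove that the state depends smoothly on the data.* We transport the problem by ${\rm Id}+\theta$, where $\theta$ is an extension of $\delta n$, linear in $\delta$ and supported near $\Gamma$. Let $Z$ be the space of piecewise $C^{2,1/2}$ functions in $H_0^1(O)$.

The transported state belongs to $Z$. Indeed, after flattening an interface, tangential difference quotients and the equation show that $u$ is $H^2$ on each side, so that $\nabla u\in L^q$ for all $q<\infty$. The tangential derivative of $u$ solves a linear uniformly elliptic equation. Meyers' estimate in (A1), and the equation again, show that $u$ is $W^{2,q}$ on each side for some $q>2$. Thus $\nabla u$ is piecewise Hölder continuous, and the Schauder estimates in (A1) can be iterated. For $\delta=0$, they show that $u$ is piecewise smooth.

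By (A1), the linearized problem is invertible in $Z$, and the implicit function theorem gives the claim.

*Step 2: We calculate the first derivative.* Let $W$ be the energy density and $H$ the flux, equal to $\nabla u$ in air and $\hat\nu\nabla u$ in iron. Since $u$ is a minimizer, the derivative of $E$ along a vector field $\theta$ is $\int(W\,{\rm I}-\nabla u\otimes H):\nabla\theta$. This tensor is divergence free on each side of the interface. Integration by parts leaves the integral of $\theta\cdot n$ against
$$\frac12(u_\tau^2-u_n^2)-\Big(\frac12\big(u_\tau^2+(u_n^+)^2\big)-M-u_nu_n^+\Big)=\mathsf g.$$
The factor $1+\kappa\delta$ is the Jacobian of normal coordinates.

*Step 3: We calculate the symbol.* Let $u'_-$ and $u'_+$ be the Eulerian derivatives of $u$ at $0$ in the direction $\delta$, inside and outside $\omega$. They solve the homogeneous linearized equation. Differentiating the transmission conditions gives
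$$u'_--u'_+=j_1\delta,\qquad\partial_nu'_--A\nabla u'_+\cdot n=\partial_\tau(j_2\delta).\tag{3.4}$$
By (A2), the inner and outer Dirichlet-to-Neumann operators have principal symbols $|\xi|$ and $a|\xi|$. Their sum is elliptic and invertible. Hence $\delta\mapsto u'_-|_\Gamma$ has order zero, with principal symbol
$$\frac{aj_1+ij_2\operatorname{sgn}\xi}{1+a}.$$

Up to smooth multiples of $\delta$, the variations of $u_\tau$ and $u_n$ are $\partial_\tau u'_-+u_n\partial_\tau\delta$ and $\partial_nu'_--u_\tau\partial_\tau\delta$. By (3.3), the principal symbol of $\mathcal G'(0)$ is
$$(ij_2\xi+j_1|\xi|)\frac{aj_1+ij_2\operatorname{sgn}\xi}{1+a}+i\xi(j_2u_n-j_1u_\tau)=\mathsf s|\xi|+i\xi\,(j_2u_n^+-j_1u_\tau).$$
The last bracket vanishes by the definition of $j_1$ and $j_2$. ∎

When $\hat\nu\equiv\nu$ is constant, (3.2) becomes
$$\mathsf g=\frac{1-\nu}2\Big(u_\tau^2+\frac{u_n^2}\nu\Big),\qquad\mathsf s=\frac{(1-\nu)^2}{1+\nu}\Big(\frac{u_n^2}\nu-u_\tau^2\Big).\tag{3.5}$$
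In this case the Dirichlet-to-Neumann operators do not depend on $u$, and the remainder in Step 3 is quadratic in finitely many derivatives of $u$ on $\Gamma$. By (A1), it contributes at most $C\|u\|_{H^1}^2\|\delta\|_{L^2}^2$ to the Hessian.

## 4. Instability of critical pockets

### 4.1. The linear magneto-quasi-static setting

*Proof of Theorem 2.1.* After dividing (2.1) by a constant, the reluctivity is $1$ in $\omega$ and $\nu\ne1$ in $O\setminus\overline\omega$. Let $k=(1-\nu)/(1+\nu)$. We assume that $\Gamma$ is smooth until Step 4.

*Step 1: We isolate the dependence on the pocket.* Let $\Lambda(\delta):H^{1/2}(\partial O)\to H^{-1/2}(\partial O)$ be the Dirichlet-to-Neumann operator of $O$ with the pocket $\omega_\delta$. It is independent of time. It is smooth in $\delta$, as is seen by transport. Let $K=\Lambda(\delta)-\Lambda(0)$, let $\gamma$ be the trace on the rotating curve $\partial O$, and let $\mathcal P$ be the solution operator of (2.1) for $\delta=0$.

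Inside $O$, we replace the perturbed state by the solution of the unperturbed static equation with the same trace. As $O$ contains no conductor and no source, the resulting function $\tilde u$ satisfies
$$\tilde u+\mathcal P\gamma^*K\gamma\,\tilde u=u .$$
This modification does not change the torque. Hence $J(\delta)=\mathcal F(K)$, where
$$\mathcal F(K)=-{\rm Tor}\big(({\rm I}+\mathcal P\gamma^*K\gamma)^{-1}u\big)$$
is smooth near $0$ for the operator norm. Its derivative is
$$\mathcal F'(0)K=\int_0^T\langle K\gamma u,\gamma p\rangle\,{\rm d}t,\qquad p:=\mathcal P^*{\rm Tor}'(u)\in L^2(0,T;H_0^1(D)).$$

This $p$ is the adjoint state. Since ${\rm Tor}'(u)$ is supported in the air gap, both $u(t)$ and $p(t)$ solve the homogeneous static equation in $O$ for a.e. $t$. In particular they are harmonic in $\omega$, and $Q$ is holomorphic.

*Step 2: We identify the gradient and the symbol.* Let $h$ be a Dirichlet datum on $\partial O$, extended harmonically to $O$. Let $\chi$ be a cutoff equal to $1$ near $\partial O$ and to $0$ near $\overline\omega$. Then $\frac12\langle\Lambda(\delta)h,h\rangle$ differs by a constant from $E(\delta,\nu\Delta(\chi h))$, so Proposition 3.1 applies to it.

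The formula for the first derivative gives $\|\Lambda'(0)\delta\|\le C\|\delta\|_{L^2}$. Therefore
$$J''(0)(\delta,\delta)=\int_0^T\langle\Lambda''(0)(\delta,\delta)\gamma u,\gamma p\rangle\,{\rm d}t+O(\|\delta\|_{L^2}^2).$$
We polarize (3.5) and integrate in time, using the bound on the remainder stated after (3.5). With
$$\mathcal N=\int_0^Tu_np_n\,{\rm d}t,\qquad\mathcal T=\int_0^Tu_\tau p_\tau\,{\rm d}t,$$
we find that $J'(0)\delta=\int_\Gamma g\,\delta\,{\rm d}s$ and that $J''(0)$ has symbol $S$, where
$$g=(1-\nu)\Big(\mathcal T+\frac{\mathcal N}\nu\Big),\qquad S=\frac{2(1-\nu)^2}{1+\nu}\Big(\frac{\mathcal N}\nu-\mathcal T\Big).$$

*Step 3: We compare the two.* Since $\mathcal N-\mathcal T=\operatorname{Re}(Qn^2)$, these formulas give
$$S=2k^2\big(g+2\operatorname{Re}(Qn^2)\big).\tag{4.1}$$
By Lemma 3.2, every smooth pocket, critical or not, thus satisfies
$$\int_\Gamma S\,\varrho\,{\rm d}s=2k^2\int_\Gamma g\,\varrho\,{\rm d}s.\tag{4.2}$$
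If $g=0$, the same lemma shows that either $S$ takes both signs, or $Q\equiv0$ and $S\equiv0$. Lemma 3.1 concludes.

*Step 4: We allow for corners.* Let $\delta$ be supported in a closed smooth arc. Step 1, the first derivative and (3.4) are unchanged, and the energy estimate for (3.4) gives
$$\|u'_\pm\|_{H^1}\le C\|u\|_{H^1}\|\delta\|_{H^{1/2}}.$$
We compare $u'_\pm$ with the solution to (3.4) across a smooth closed curve which coincides with $\Gamma$ near the arc. The difference solves a homogeneous transmission problem there. By (A1), its gradient on the arc is bounded by $C\|u\|_{H^1}\|\delta\|_{H^{1/2}}$. This adds $O(\|\delta\|_{L^2}\|\delta\|_{H^{1/2}})$ to the Hessian of $J$, so (4.1) still holds on the smooth arcs. It remains to check the growth condition in Lemma 3.2.

Consider a corner with angle $\vartheta$, and use the notation of (A4). Since $|\nabla U|\ge cr^{\lambda_1-1}$ in $\overline\omega$, we have on $\Gamma$
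$$g=(1-\nu)\Big(U_\tau^2+\frac{U_n^2}\nu\Big)\Big(\int_0^T\mathsf c(u)\,\mathsf c(p)\,{\rm d}t+o(1)\Big)\quad\text{as }r\to0.$$
Criticality forces the time integral to vanish. The leading term of $Q$ then cancels as well, and $|Q|\le C_\eta r^{\lambda_1+\lambda_2-2-\eta}$ for every $\eta>0$. It is thus enough to show that $(\lambda_1+\lambda_2)\vartheta>\pi$.

This is clear if $\vartheta>\pi$. Otherwise, let $\vartheta'=\pi-\vartheta\in(0,\pi/2)$ and $\lambda_2=1+y$, with $0<y<1/2$. Then
$$\sin\pi(1-y)=|k|\sin\vartheta'(1+y)\ge|k|\sin\vartheta'(1-y).$$
The function $\lambda\mapsto\sin\pi\lambda/\sin\vartheta'\lambda$ decreases on $(0,1)$, because $x\cot x$ decreases on $(0,\pi)$. It equals $|k|$ at $\lambda_1$. Hence $1-y\le\lambda_1$, that is, $\lambda_1+\lambda_2\ge2>\pi/\vartheta$. ∎

**Remark 4.1.**

- The proof only uses that $J$ is a smooth function of $\Lambda(\delta)$, whose derivative is a superposition of forms $\langle Ku,p\rangle$. It applies to smooth costs observed away from the pocket, and to the Kohn–Vogelius functional of [1] with arbitrary data.
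- Under an area constraint, $g$ is a constant multiplier. By (4.2), a smooth pocket can then be strictly stable only if $g>0$. The constraint must keep the pocket larger than the torque alone would make it.

### 4.2. Extension to saturating iron

In the model machine, (2.1) is a static problem at each time. We test it with $\zeta(r)\partial_\phi u$, where $\zeta$ is $0$ for $r\le r_r$, $1$ for $r\ge r_s$, and affine in between. This gives
$$\frac1{r_s-r_r}\int_\Sigma\partial_ru\,\partial_\phi u\,{\rm d}x=-\int_Du\,\partial_\phi F\,{\rm d}x.$$
With the energy $E$ of Section 3.2 for $O=D$, it follows that
$$J(\delta)=\frac1T\int_0^T\partial_\alpha\big|_{\alpha=0}E\big(\delta,F(t)\circ R_\alpha\big)\,{\rm d}t.\tag{4.3}$$

*Proof of Theorem 2.2.* A dot denotes the derivative in $\alpha$ at $0$, for the source $F\circ R_\alpha$. The function $p=\dot u$ solves the linearized equation with source $\partial_\phi F$, and it is harmonic in $\omega$. Let $\Gamma$ be the boundary of a critical component, and set $\mathcal N=u_np_n$ and $\mathcal T=u_\tau p_\tau$.

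*Step 1: We show that $J''(0)$ has symbol $S=\dot{\mathsf s}$.* Let $L_\alpha:X\to Y$ be the Hessian of $E(\cdot,F\circ R_\alpha)$ at $0$. It is symmetric and smooth in $\alpha$, and $J''(0)=\dot L$. By Lemma A.1, applied with $L=1+|D|$, the quadratic form of $\dot L-(L_\alpha-L_0)/\alpha$ is $O(\alpha)\|\delta\|_{H^{1/2}}^2$. The difference quotient has symbol $(\mathsf s_\alpha-\mathsf s_0)/\alpha$, which tends to $\dot{\mathsf s}$ in $C^1(\Gamma)$. Taking $\alpha$ small gives (3.1).

*Step 2: We determine the sign of $S$.* By (3.3), the criticality condition $\dot{\mathsf g}=0$ reads $\mathcal N=-\nu\mathcal T$. By (3.2),
$$\mathsf s+2\mathsf g=2M-\frac{m^2}{1+a}=:\Psi(b^2).$$
Since $m'=1-\nu_d$, assumption (H1) gives
$$\Psi'=\frac{1-\nu}{2(1+a)^2}\Big(2(1+a)(a+\nu_d)+ma'\Big)>0 .$$
Differentiating the relation $b^2=u_\tau^2+u_n^2/\hat\nu(b)^2$, we obtain
$$(An\cdot n)\,\partial_\alpha(b^2)=2\Big(\nu\mathcal T+\frac{\mathcal N}\nu\Big)=\frac{2(1-\nu)}{1+\nu}(\mathcal N-\mathcal T).$$
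Thus $S=\Psi'\,\partial_\alpha(b^2)$ is a positive function times $\operatorname{Re}(Qn^2)$, where $Q=4\,\partial_zu\,\partial_zp$.

*Step 3: We exclude the degenerate case.* If $Q\equiv0$, then $u$ or $p$ is constant in the pocket, hence in $D_{\rm rot}$ by (A5). In the first case, $u=u_F$. In the second case, $p=\partial_\phi u_F$, and a harmonic function on a disk with constant angular derivative is constant. Both cases contradict the assumption on $u_F$. Lemmas 3.2 and 3.1 conclude. ∎

## 5. Construction of stable pockets

We combine two regimes. Weak fields provide a positive symbol, at the price of a non zero gradient, as (4.2) requires. Saturating fields provide an arbitrary volume integral, which cancels this gradient without affecting the symbol.

*Proof of Theorem 2.3.* Fix a neighborhood $O'$ of $\overline\omega$ whose closure is disjoint from that of $R_\beta O'$. We take $B$ so small that $\overline{\omega_\delta}\subset O'$ for $\delta\in B$, and that the transported linear problems below have uniformly bounded inverses. Let $\mathcal V$ be the linear span of the functionals
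$$\delta\longmapsto E(\delta,F)-E(\delta,F\circ R_\beta),\qquad F\in C_c^\infty(D_{\rm coil}).$$
We say that functionals on $B$ converge if their values at $0$ converge and their gradients converge in $C^1(B;Y)$. The limits of elements of $\mathcal V$ form a vector space $\overline{\mathcal V}$. Finally, let $\chi$ be a smooth radial function which decreases from $1$ to $0$ inside $D_{\rm coil}$.

*Step 1: We realize each element of $\mathcal V$ as a positive multiple of $J$.* For $c\neq0$,
$$c\big(E(\delta,F\circ R_\beta)-E(\delta,F)\big)=|c|\int_I\partial_\alpha E(\delta,F\circ R_\alpha)\,{\rm d}\alpha,$$
where $I=[0,\beta]$ if $c>0$ and $I=[\beta,2\pi]$ if $c<0$. Given a finite sum of such terms, we split $(0,T)$ into intervals with lengths proportional to $|c_i||I_i|$. On the $i$-th interval, we take $F(t)=F_i\circ R_{\alpha}$, with $\alpha$ running through $I_i$ at constant speed. The claim follows from (4.3).

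*Step 2: We find an element of $\overline{\mathcal V}$ with a positive symbol.* Let $E_0$ be the energy for the constant law $\nu_0=\hat\nu(0)$. The functional $\varepsilon^{-2}E(\delta,\varepsilon F)$ is the energy for the law $\hat\nu(\varepsilon b)$. Its transported equation is a perturbation of the linear one, of size $O(\varepsilon^2)$ in $C^2$ on bounded subsets of $B\times Z$. By the contraction principle, it converges to $E_0(\delta,F)$ as $\varepsilon\to0$. Hence, for any $F_1$ and $F_2$,
$$J_0(\delta):=\sum_{i=1}^2\big(E_0(\delta,F_i)-E_0(\delta,F_i\circ R_\beta)\big)\in\overline{\mathcal V}.$$

Every harmonic polynomial $h$ is the potential created in the solid linear rotor by some current. Indeed, we may continue each Fourier mode of $h$ across $\partial D_{\rm rot}$ by the transmission conditions, multiply by $\chi$, and apply $-\Delta$ outside the rotor. With the pockets present, the same current creates the potential $h+v$ in $\omega$, where $v\in H_0^1(D)$ solves
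$$\int_D\nu_\Omega\nabla v\cdot\nabla\varphi\,{\rm d}x=-(1-\nu_0)\int_\omega\nabla h\cdot\nabla\varphi\,{\rm d}x\qquad\text{for all }\varphi\in H_0^1(D).\tag{5.1}$$
By (A1), the map $h\mapsto h+v$ is continuous from $C^3(\overline\omega)$ to $C^1(\overline\omega)$.

Let $v_i$ solve (5.1) with $h$ replaced by $x_i$, and $\nu_\Omega$ by the reluctivity of the machine with a solid rotor. The function $h_i=x_i-v_i$ is harmonic in $\omega$ and smooth up to $\Gamma$. The pair $(h_i,v_i)$ satisfies (5.1), so the above map sends $h_i$ to $x_i$.

By (A6), there are harmonic polynomials arbitrarily close to $h_i$ in $C^3(\overline\omega)$ and to $0$ in $C^3(R_\beta\overline\omega)$. Let $F_i$ be the corresponding currents. In $\omega$, the potential of $F_i$ is then close to $x_i$, and that of $F_i\circ R_\beta$ is close to $0$. By (3.5), the symbol of $J_0''(0)$ is uniformly close to
$$\frac{(1-\nu_0)^2}{1+\nu_0}\Big(\frac1{\nu_0}-1\Big)>0.$$
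We fix $F_1$ and $F_2$ for which this symbol is positive.

*Step 3: We show that $\overline{\mathcal V}$ contains $\delta\mapsto\int_{\omega_\delta}\psi\,{\rm d}x$ for every $\psi\in C_c^\infty(O')$.* Let $h$ be a harmonic polynomial with $|\nabla h|\le1/4$ on $D_{\rm rot}$. With the sequences of (H2), we take the current
$$F^j=-\Delta\big(\chi\,(b_jx_1+\ell_jh)\big),$$
and we write the state as $u=\chi\,(b_jx_1+\ell_jh)+\varepsilon_j\ell_jv$. The state equation becomes
$$\Delta v=\operatorname{div}\big(\mathbf 1_{\Omega_\delta}\nabla w_j(y)\big),\qquad y=\nabla h+\varepsilon_j\nabla v,\qquad v\in H_0^1(D).$$

After transport, this is a fixed point equation $v=\mathcal M_j(\delta,\varepsilon_jv)$ in $Z$. By (A1) and (H2), the map $\mathcal M_j$ is bounded in $C^2$, uniformly in $j$, on the product of $B$ with a small ball of $Z$. For large $j$, the contraction principle shows that $v$ is bounded in $C^1(B;Z)$. Moreover,
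$$E(\delta,F^j)=C_j-M(b_j)|\Omega_\delta|-\varepsilon_j\ell_j^2\int_{\Omega_\delta}w_j(y)\,{\rm d}x+\frac{\varepsilon_j^2\ell_j^2}2\int_D|\nabla v|^2\,{\rm d}x,$$
where $C_j$ does not depend on the design, and
$$\mathsf g=M(b_j)+\varepsilon_j\ell_j^2\,w_j(y)-\frac{\varepsilon_j^2\ell_j^2}2(v_n^+-v_n)^2 .$$

The same formulas hold for $F^j\circ R_\beta$, with $R_\beta\Omega_\delta$ in place of $\Omega_\delta$. The terms containing $C_j$ and $M(b_j)$ cancel in the difference. Dividing by $\varepsilon_j\ell_j^2$ and letting $j\to\infty$, we find that $\overline{\mathcal V}$ contains
$$\delta\longmapsto\int_{\omega_\delta}(\psi-\psi\circ R_\beta)\,{\rm d}x\tag{5.2}$$
for $\psi=w(\nabla h)$.

The functions $\psi$ for which (5.2) belongs to $\overline{\mathcal V}$ form a closed subspace of $C^4(\overline{D_{\rm rot}})$. For every harmonic polynomial $h$, this subspace contains
$$\lim_{s\to0}\frac{w(s\nabla h)+w(-s\nabla h)}{s^2}=\nabla^2w(0)\nabla h\cdot\nabla h.$$
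Adding the same expression for the harmonic conjugate of $h$ gives $\Delta w(0)|\nabla h|^2$. As $\Delta w(0)\ne0$, the subspace contains $|P(z)|^2$ for every complex polynomial $P$. By polarization, it contains all real polynomials in $(x_1,x_2)$, and so it is the whole space. If $\psi$ is supported in $O'$, then $\psi\circ R_\beta$ vanishes on $\omega_\delta$, which proves the claim.

*Step 4: We make $\omega$ strictly stable for a limit functional.* Let $\mathcal G_0$ be the gradient of $J_0$, and set
$$J_\infty(\delta)=J_0(\delta)+\int_{\omega_\delta}\psi\,{\rm d}x\in\overline{\mathcal V}.$$
We choose $\psi\in C_c^\infty(O')$ such that $\psi=-\mathcal G_0(0)$ on $\Gamma$, and such that $\partial_n\psi$ is a large constant there. The gradient of $J_\infty$ vanishes at $0$, and its derivative is
$$L=\mathcal G_0'(0)+\kappa\psi+\partial_n\psi .$$
By Lemma 3.1, $L$ is coercive in $H^{1/2}$. It is also elliptic, hence an isomorphism from $X$ onto $Y$ by (A2). By modifying $\psi$ in the interior of $\omega$, we give $-J_\infty(0)$ the prescribed sign.

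*Step 5: We return to an actual torque.* Let $J_j\in\mathcal V$ converge to $J_\infty$, with gradients $\mathcal G_j$. On a smaller ball $B'$ centered at $0$, and for large $j$,
$$\|{\rm I}-L^{-1}\mathcal G_j'(\delta)\|_{X\to X}\le\frac12.$$
Since $\mathcal G_j(0)\to0$, the map $\delta\mapsto\delta-L^{-1}\mathcal G_j(\delta)$ is a contraction of $B'$ for large $j$. Thus $\mathcal G_j$ has a unique zero $\delta_j$ in $B'$, and $\delta_j\to0$.

The operators $\mathcal G_j'(\delta)$ are symmetric, so Lemma A.1 gives $\mathcal G_j'(\delta)\ge L/2$ as quadratic forms, for all $\delta\in B'$. Taylor's formula yields (2.3) for $J_j$. Moreover, $J_j(\delta_j)\to J_\infty(0)$. We fix a large $j$, set $\delta^*=\delta_j$, and take the current given by Step 1.

It remains to prove that $\delta^*$ is smooth, for which we use the parameter trick of [2]. Translations of arc length on $\Gamma$ extend to a smooth flow supported near $\Gamma$. Transporting the problem by this flow, as in Step 1 of Proposition 3.1, shows that
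$$(s,\delta)\longmapsto\mathcal G_j\big(\delta(\cdot-s)\big)(\cdot+s)\in Y$$
is smooth. The implicit function theorem gives a smooth branch of zeros through $(0,\delta^*)$. By uniqueness in $B'$, this branch is $s\mapsto\delta^*(\cdot+s)$, and so $\delta^*\in C^\infty(\Gamma)$.

Finally, coercivity of the Hessian at a critical shape does not depend on whether nearby curves are written as graphs over $\Gamma$ or over $\partial\omega_{\delta^*}$. Hence $\omega_{\delta^*}$ is strictly stable. ∎

## 6. Conclusion and perspectives

With linear iron, the first-order theory of [5] cannot be completed by a coercive second-order condition at any design containing a smooth pocket. With the saturation law of [5], this condition can hold, but for general currents it does not even ensure that the torque is positive.

Several questions remain open. We have not decided whether pockets with acute tips can be strictly stable, nor whether the case $Q\equiv0$ of Theorem 2.1 contains degenerate strict optima. The currents of Theorem 2.3 have unrestricted amplitude and spatial distribution. It would be interesting to know whether a slotted stator with a three-phase winding can stabilize a smooth pocket.

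## Appendix A. A few classical results

**(A1)** [11, 14]. Let $v\in H^1$ solve $\operatorname{div}(A\nabla v+G)=0$, with $A$ bounded and uniformly elliptic. There is $q>2$ such that $G\in L^q$ implies $\nabla v\in L^q_{\rm loc}$. If $A$ and $G$ are $C^{j,\mu}$ on each side of disjoint smooth curves, with $j\ge0$ and $0<\mu<1$, then $v$ is $C^{j+1,\mu}$ on each side. The corresponding estimates hold locally, and up to a smooth boundary on which $v=0$.

**(A2)** [18]. On a smooth boundary curve near which the symmetric matrix $A$ is smooth, the Dirichlet-to-Neumann operator of $\operatorname{div}(A\nabla\cdot)$ is a classical pseudodifferential operator with principal symbol $\sqrt{\det A}\,|\xi|$. An invertible elliptic operator of order one on a closed curve is an isomorphism from $C^{2,1/2}$ onto $C^{1,1/2}$.

**(A3)** [17, Ch. 3]. The derivative $\Phi'$ extends smoothly and without zeros to the preimage of each smooth arc. Near the preimage $\zeta_0$ of a corner with angle $\vartheta$, both $|\Phi(\zeta)-\Phi(\zeta_0)|$ and $|\zeta-\zeta_0||\Phi'(\zeta)|$ are comparable to $|\zeta-\zeta_0|^{\vartheta/\pi}$.

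**(A4)** [6, 16]. Consider a corner with angle $\vartheta\in(0,2\pi)\setminus\{\pi\}$ between the constant reluctivities $1$ and $\nu\neq1$. The first two positive roots of
$$\sin^2\pi\lambda=k^2\sin^2(\pi-\vartheta)\lambda$$
satisfy $1/2<\lambda_1<1<\lambda_2<3/2$. On each side of the interface, a local $H^1$ solution $v$ of the homogeneous equation satisfies
$$\nabla v=\mathsf c(v)\nabla U+O\big(\|v\|_{H^1}\,r^{\lambda_2-1-\eta}\big)\qquad\text{for every }\eta>0,$$
where $\mathsf c$ is a bounded linear form. In coordinates which straighten the two arcs and are tangent to the identity, $U$ is homogeneous of degree $\lambda_1$. It equals $\operatorname{Re}(c_0z^{\lambda_1})$ in the inner sector, with $c_0\ne0$.

**(A5)** [3, Ch. 16]. Let $v$ solve $\operatorname{div}(A\nabla v)=0$ in a planar domain, with $A$ symmetric, bounded and uniformly elliptic. If $v$ is constant on a non empty open subset, it is constant.

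**(A6)** On a finite union of smooth Jordan domains with disjoint closures, every harmonic function which is smooth up to the boundary is a $C^3$ limit of harmonic polynomials. To see this, write it as the real part of a holomorphic function on each component, apply Mergelyan's theorem to the third derivative, and integrate. Runge's theorem then merges the resulting polynomials.

**Lemma A.1** (Lax [12]). *Let $L,L_1:X\to Y$ be bounded and symmetric for the $L^2(\Gamma)$ product. Assume that $L$ is invertible and positive definite. Then*
$$\Big|\int_\Gamma\delta\,L_1\delta\,{\rm d}s\Big|\le\|L^{-1}L_1\|_{X\to X}\int_\Gamma\delta\,L\delta\,{\rm d}s.$$

*Proof.* The operator $P=L^{-1}L_1$ is symmetric for the inner product with norm $|\delta|^2=\int_\Gamma\delta L\delta$. If $|\delta|=1$, repeated use of the Cauchy–Schwarz inequality gives
$$|P\delta|^{2^j}\le|P^{2^j}\delta|\le C\|P\|_{X\to X}^{2^j}\|\delta\|_X.$$
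Taking roots and letting $j\to\infty$ yields $|P\delta|\le\|P\|_{X\to X}$. ∎

## Appendix B. Verification of the assumptions on the material law

In our units, the law of [5] is $\hat\nu=1-ce^{-s}$, with $s=c_2b^6$, $c_2>0$ and $0<c<1$. Then
$$m=cbe^{-s},\qquad\nu_d=1+c(6s-1)e^{-s},\qquad b\nu_d'=6cs(7-6s)e^{-s}.$$

*Assumption* (H1). For $s\le7/6$, both $\hat\nu$ and $\nu_d$ increase, so $a'\ge0$. For $s>7/6$, we have $\nu_d>1>\hat\nu>1/2$, and $a'\ge\hat\nu\nu_d'/(2a)\ge\nu_d'/2$. Hence
$$ma'\ge-18s^2e^{-2s}>-3,\qquad\text{while}\qquad2(1+a)(a+\nu_d)>\frac92.$$

*Assumption* (H2). We take $b_j\to\infty$, $\ell_j=b_j^{-5}$ and $\varepsilon_j=m(b_j)/\ell_j\to0$. Then $w_j(0)=0$ and
$$\nabla w_j(y)=(e_1+b_j^{-6}y)\exp\Big(-c_2b_j^6\big(|e_1+b_j^{-6}y|^6-1\big)\Big)\longrightarrow e^{-6c_2y_1}e_1$$
in $C^\infty$. Thus $\Delta w(0)=-6c_2\neq0$.

Assumption (H2) also holds when $m(b)\to m_\infty>0$ and $b^im^{(i)}(b)\to0$ for all $i\ge1$, as $b\to\infty$. The choice $\ell_j=b_j=1/\varepsilon_j$ then gives $w(y)=m_\infty(|e_1+y|-1)$.
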